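# Gaussian Optimality for Uniformly Additive Formulas with Quantum Auxiliary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For classical random vectors, the subadditivity–doubling–rotation method shows that Gaussian auxiliary variables are optimal in many single-letter formulas. We prove a general theorem of this kind for a finite-mode, finite-energy bosonic system $X$ and finitely many quantum auxiliary systems of unrestricted dimension. A formula is a real linear combination of output entropies of Gaussian channels on $X$, each conditioned on some of the auxiliary systems. We assume a chain-rule inequality that separates the copies of $X$ by passing outputs of a Gaussian channel to the auxiliary systems. The infimum at fixed covariance of $X$ then equals the infimum over jointly Gaussian states.

Accuracy $\varepsilon$ requires only $O(1/\varepsilon)$ auxiliary modes, with an explicit constant independent of the covariance. Neither strict subadditivity nor the existence of an optimizer is assumed. The main step is a central limit theorem for conditional entropies that is uniform over all extensions of a Gaussian state.

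For every multimode Gaussian channel, the theorem covers all finite formulas that are uniformly additive under the standard decouplings of Cross, Li, and Smith. It also covers the conditional entanglement of mutual information of Gaussian states. As an explicit consequence, we find the least conditional output entropy of the pure-loss channel for a given conditional input entropy and photon budget. A two-mode example shows that the chain-rule hypothesis cannot be omitted.

## I. Introduction

### A. Double Markovity and Gaussian optimality

A classical converse proof often ends with an optimization over an input $X$ of given covariance and over auxiliary variables. Geng and Nair [1], developing an idea of Lieb [2] and Carlen [3], solve such problems by doubling. Take two copies of an optimizer and rotate the inputs to $(X_1\pm X_2)/\sqrt2$. The inequality that made the formula single-letter must then be tight. Tightness gives Markov chains, and arguments such as double Markovity turn them into conditional independence of the sum and the difference [4]. The Kac–Bernstein theorem then makes the optimizer Gaussian.

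Hayashi and Zhao proposed carrying this method over to quantum systems. In finite dimensions, they proved quantum double Markov theorems [5] and described the conditional case through a common sufficient algebra [6]. With Hosseini, they obtained a conditional quantum Kac–Bernstein theorem [7].

Three obstacles separate these equality theorems from Gaussian optimality. First, no general dimension bound is available for a quantum auxiliary system, so there may be no optimizer to double. Second, many quantum formulas single-letterize by an identity, whose tightness gives no Markov chain. Third, information available on two overlapping groups of systems need not reside in their overlap or in a classical label, as the four-qubit example of [6] shows. Does single-letterization by a chain rule nevertheless force Gaussian optimality?

### B. Gaussian auxiliary systems

Theorem 2 answers this question affirmatively for the chain rules of Definition 1, on finite-mode systems with finite energy. The conditioning sets may overlap in any pattern. The theorem also bounds the number of auxiliary modes needed for a given accuracy. This bound plays the role of a classical cardinality bound.

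The proof rotates $N$ copies of a state that is optimal up to $\delta$. It keeps the normalized sum of the inputs and distributes the other rotated inputs as the chain rule prescribes. The resulting state is optimal up to $N\delta$. Theorem 1 shows that its conditional entropies are close to those of a Gaussian state, for an $N$ independent of the auxiliary systems. We may therefore let $\delta\to0$ with $N$ fixed.

Wolf, Giedke, and Cirac [9] compare the value of a strongly superadditive function at a state with its value at the Gaussian state of the same covariance. We use their argument for that comparison. It does not address the optimization over extensions of a state that is already Gaussian. De Palma and Trevisan [10], [11] treat entropy power and Brascamp–Lieb type inequalities with a quantum memory and without a covariance constraint. The recent results on entanglement of formation and classical capacity [12] optimize over ensembles, that is, over a classical auxiliary variable.

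Our limit construction draws on fluctuation operators [13] and the duality of real subspaces in modular theory [14]. Lemma 5 is a quantum relative of the asymptotic efficiency of the Pitman estimator [15].

We give three applications.

- Gaussian states suffice in the finite uniformly additive formulas of Cross, Li, and Smith [8], for standard decouplings and every Gaussian channel (Proposition 1). They also suffice in the quantum versions of the Liu–Viswanath and Geng–Nair functionals (Proposition 2).
- For extensions of a Gaussian state on $A_1\cdots A_r$, every vector $(S(A_T\mid E_T))_T$ lies in the closed convex hull of the vectors of Gaussian extensions (Proposition 4).
- The pure-loss channel satisfies an explicit conditional entropy inequality that is sharp at every finite photon budget, with an arbitrary quantum memory (Proposition 5).

Section II relates conditional entropies to quadratic estimation errors. Section III proves the two theorems. Section IV contains the applications and the counterexample.

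Logarithms are natural, Hilbert spaces are separable, and $\mathcal L(\mathcal H)$ is the algebra of bounded operators. Integrals over $s$ run from $0$ to $1$ unless limits are shown.

## II. Preliminaries

### A. Bosonic systems and conditional entropy

A system $X$ with $n$ modes has quadratures $R_1,\dots,R_{2n}$ satisfying
$$[R_\mu,R_\nu]=\Sigma_{\mu\nu},\qquad \Sigma=\begin{pmatrix}0&i\\-i&0\end{pmatrix}^{\oplus n}.$$
Put $R(v)=\sum_\mu v_\mu R_\mu$ for $v\in\mathbb C^{2n}$. All states have finite energy on $X$ and its copies. No condition is placed on auxiliary systems.

The covariance matrix $V$ is normalized to equal $I/2$ in the vacuum, and $\gamma_V$ is the centered Gaussian state with covariance $V$. For $0<s<1$, the matrix
$$V_s:=V+(s-\tfrac12)\Sigma$$
is positive definite. We write $O_s$ for this matrix in the vacuum. A thermal mode with $x$ photons has entropy
$$g(x)=(x+1)\log(x+1)-x\log x=1+\int\log(x+s)\,ds.$$
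Williamson's normal form therefore gives
$$S(\gamma_V)=n+\frac12\int\log\det V_s\,ds.\tag{1}$$

A *Gaussian isometry* appends vacuum modes and applies a symplectic transformation. A *Gaussian channel* then discards some modes. Up to displacements, which do not affect entropies, this is the usual class [16].

An orthogonal $N\times N$ matrix defines a *rotation* of $X_1\cdots X_N$, which mixes the $N$ copies of each quadrature. Rotations fix $\gamma_V^{\otimes N}$ and commute with $N$-th tensor powers of Gaussian channels.

For a finite-energy bosonic system $Y$ and an arbitrary system $E$, define $S(Y\mid E)=S(Y)-I(Y;E)$. This quantity satisfies $|S(Y\mid E)|\le S(Y)$, the chain rule, data processing on $E$, and weak monotonicity $S(Y\mid E)+S(Y\mid E')\ge0$ [17], [18]. Under an energy bound on $Y$, it is uniformly continuous in trace norm, with a modulus independent of $E$ [19].

### B. Entropy formulas and decoupling

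Let $\mathbf E=(E_1,\dots,E_r)$, and let $E_T$ consist of the systems $E_j$ with $j\in T$. A *formula* is a finite sum
$$f(X\mid\mathbf E)=\sum_i c_i\,S(Y_i\mid E_{T_i}).\tag{2}$$
Here $c_i\in\mathbb R$, $T_i\subseteq\{1,\dots,r\}$, and $Y_i$ is the output of a Gaussian channel $\Phi_i$ on $X$. The outputs need not exist jointly. On $N$ copies of $X$, we use $\Phi_i^{\otimes N}$. Thus $f$ is additive on product states and invariant under rotations.

Let $f_*(\rho_X)$ be the infimum of (2) over all extensions of $\rho_X$. It is finite.

**Definition 1 (Decoupled formula).** The formula $f$ is *decoupled* if there are a Gaussian isometry $X\to L_0L_1\cdots L_r$ and a channel $X\to L_1'\cdots L_r'$ such that
$$f(X_1\cdots X_N\mid\mathbf E)\ge f(X_1\mid\mathbf{EL})+f(X_2\cdots X_N\mid\mathbf{EL}')\tag{3}$$
for all $N\ge2$ and all states. In the first term on the right, the isometry acts on each of $X_2,\dots,X_N$, the copies of $L_j$ are adjoined to $E_j$, and those of $L_0$ are discarded. In the second term, the channel acts on $X_1$, and $L_j'$ is adjoined to $E_j$. Any of these outputs may be trivial.

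Induction on $N$ gives
$$f(X_1\cdots X_N\mid\mathbf E)\ge f(X_1\mid\mathbf{EL})+\sum_{k=2}^Nf_*(\rho_{X_k}).\tag{4}$$
This is the only consequence of the definition that we use.

### C. Conditional covariances

For a state $\rho$ and $0\le s\le1$, put
$$\langle x,y\rangle_s=s\operatorname{Tr}(\rho x^*y)+(1-s)\operatorname{Tr}(\rho yx^*),\qquad \|x\|_s^2=\langle x,x\rangle_s.$$
For $0<s<1$, define the *conditional covariance* by
$$v^*K_s(X\mid E)v=\inf_{b\in\mathcal L(\mathcal H_E)}\|R(v)-b\|_s^2.\tag{5}$$
The right side is a squared distance from a subspace, so it defines a Hermitian matrix with $0\le K_s\le V_s$. This matrix is concave, hence continuous, in $s$. Taking adjoints gives $K_{1-s}=\overline{K_s}$. By spectral truncation, we may add to $b$ any linear combination of finite-variance quadratures of $E$.

For a jointly Gaussian state, let $K_s^{\rm lin}$ be the Schur complement of the $E$ block in the joint matrix $V_s$. It is given by (5) with $b$ linear in the quadratures. By (1), $S(X\mid E)=n+\frac12\int\log\det K_s^{\rm lin}\,ds$. For a general state we have an inequality.

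**Lemma 1.** Every state on $XE$ satisfies
$$S(X\mid E)\le n+\frac12\int\log\det K_s(X\mid E)\,ds.\tag{6}$$

*Proof.* We combine heat flow, as in [10], with the integral representation of relative entropy in [20].

It suffices to treat finite-dimensional $E$. Indeed, take finite-rank projections $P\uparrow I$ and restrict $E$ to the algebras $\mathcal L(P\mathcal H_E)\oplus\mathbb C(I-P)$. Restriction can only increase the left side of (6). The conditional covariances decrease to $K_s(X\mid E)$, so monotone convergence applies to the right side.

For states $\tau,\sigma$ with eigenvalues $p_i,q_j$ and eigenbases $e_i,e_j'$, put
$$\chi_s(\tau,\sigma)=\sum_{i,j}\frac{(p_i-q_j)^2}{sp_i+(1-s)q_j}|\langle e_i,e_j'\rangle|^2,$$
with $0/0=0$. Taylor's formula for $t\log t$ gives $D(\tau\|\sigma)=\int(1-s)\chi_s\,ds$. Applying Cauchy–Schwarz to the entries $\langle e_j',xe_i\rangle$ gives
$$\chi_s(\tau,\sigma)\ge\frac{|\operatorname{Tr}(\tau-\sigma)x|^2}{s\operatorname{Tr}(\tau x^*x)+(1-s)\operatorname{Tr}(\sigma xx^*)}.\tag{7}$$
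Truncation extends (7) from bounded operators to $x=R(v)-b$.

Let $\rho^u$ be obtained by a random Gaussian displacement of $X$ with covariance $uI$, and put $h(u)=S(X\mid E)_{\rho^u}$. If $z$ is a standard normal vector and $\tau_z$ is $\rho^u$ displaced by $\sqrt t\,z$, then
$$h(u+t)-h(u)=\mathbb E_z D(\tau_z\|\rho^{u+t})\ge0.$$
For this pair of states, the numerator in (7) is $t|z^{\mathsf T}v|^2$. As $t\downarrow0$, the denominator tends to $\|R(v)-b\|_s^2+u|v|^2$, with the seminorm taken in $\rho$. Optimizing over $b$ and $v$ gives $\liminf\chi_s/t\ge z^{\mathsf T}(K_s+uI)^{-1}z$ for $u>0$. Fatou's lemma and $K_{1-s}=\overline{K_s}$ now yield
$$\liminf_{t\downarrow0}\frac{h(u+t)-h(u)}t\ge\int(1-s)\operatorname{tr}(K_s+uI)^{-1}ds=\frac12\int\operatorname{tr}(K_s+uI)^{-1}ds.$$
The increment of a nondecreasing function is at least the integral of its derivative. Hence
$$h(u)-h(0)\ge n\log u-\frac12\int\log\det K_s\,ds.$$
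The maximum entropy at given energy bounds $h(u)$ by $n\log u+n+o(1)$. Letting $u\to\infty$ proves (6). ∎

### D. Relating dual covariances and conditional entropies

For a continuous family $K=(K_s)$ of positive definite $2n\times2n$ matrices, define its *dual* by
$$K_s^\vee=s(1-s)\,\Sigma K_{1-s}^{-1}\Sigma.\tag{8}$$
Duality is an order-reversing involution, and $O^\vee=O$.

Let $\Phi:X\to Y$ be a Gaussian channel with $n_Y$ output modes. Fix a dilation $X\to YZ$ with symplectic matrix $\mathsf S$, and put
$$A_s=\mathsf S(K_s\oplus O_s)\mathsf S^{\mathsf T},\qquad H_\Phi(K)=n_Y+\frac12\int\log\det(A_s)_{YY}\,ds.\tag{9}$$
If $K$ and $K^\vee$ are bounded, then $K_s\ge c\,s(1-s)I$ for some $c>0$, and the integral converges. The next lemma shows that estimators on two disjoint systems can determine all these conditional entropies.

**Lemma 2.** Let $K$ and $K^\vee$ be bounded. Suppose a state on $XEE'$ satisfies
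$$K_s(X\mid E)\le\theta_sK_s,\qquad K_s(X\mid E')\le\theta_sK_s^\vee$$
for a measurable function $\theta_s\ge1$. Then every Gaussian channel $\Phi:X\to Y$ satisfies
$$|S(Y\mid E)-H_\Phi(K)|\le n\int\log\theta_s\,ds.$$

*Proof.* Since $\mathsf S\Sigma\mathsf S^{\mathsf T}=\Sigma$, we have $A_s^\vee=\mathsf S(K_s^\vee\oplus O_s)\mathsf S^{\mathsf T}$. The hypotheses give
$$K_s(YZ\mid E)\le B_s:=\mathsf S(\theta_sK_s\oplus O_s)\mathsf S^{\mathsf T},\qquad K_s(YZ\mid E')\le B_s':=\mathsf S(\theta_sK_s^\vee\oplus O_s)\mathsf S^{\mathsf T}.$$
Now $A_s\le B_s\le\theta_sA_s$, and $B_s-A_s$ has rank at most $2n$. Thus $\det(B_s)_{YY}\le\theta_s^{2n}\det(A_s)_{YY}$, and Lemma 1 gives the upper bound on $S(Y\mid E)$.

An estimator on $ZE'$ may use the quadratures of $Z$. Therefore $K_s(Y\mid ZE')$ is at most the Schur complement of the $Z$ block of $B_s'$. It follows that
$$\det K_s(Y\mid ZE')\le\frac{\det B_s'}{\det(B_s')_{ZZ}}\le\theta_s^{2n}\frac{\det A_s^\vee}{\det(A_s^\vee)_{ZZ}}=\theta_s^{2n}\frac{[s(1-s)]^{2n_Y}}{\det(A_{1-s})_{YY}}.$$
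The equality uses (8) and the fact that a Schur complement is the inverse of a diagonal block of the inverse. Since $\int\log[s(1-s)]\,ds=-2$, Lemma 1 gives
$$S(Y\mid ZE')\le-H_\Phi(K)+n\int\log\theta_s\,ds.$$
Weak monotonicity gives the lower bound on $S(Y\mid E)$. ∎

## III. The Gaussian limit of a rotated state and Gaussian optimality

In Sections III-A to III-C, the $n$ modes of $X$ are partitioned as $X=L_0L_1\cdots L_r$, and $\rho_{X\mathbf E}$ extends $\gamma_V$. Rotate $N$ copies by an orthogonal matrix with first row $N^{-1/2}(1,\dots,1)$. Call the first rotated system $X_+$. Let $E_j^{(N)}$ consist of the $N$ copies of $E_j$ and the parts $L_j$ of the other $N-1$ rotated systems.

**Theorem 1 (Uniform Gaussian limit).** Fix $V$, the partition, and an integer $m\ge1$. There is an $N$ with the following property. For every extension $\rho_{X\mathbf E}$ of $\gamma_V$, there is a Gaussian extension $\sigma_{XG_1\cdots G_r}$ of $\gamma_V$, with at most $2^{r+2}nm$ modes in each $G_j$, such that
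$$\bigl|S(\Phi(X_+)\mid E_T^{(N)})-S(\Phi(X)\mid G_T)_\sigma\bigr|\le\frac{3n}m\tag{10}$$
for every $T\subseteq\{1,\dots,r\}$ and every Gaussian channel $\Phi$.

We first identify the limiting conditional covariances. We then show that both the rotated state and a Gaussian state nearly attain them.

### A. Limiting covariances

Purify $\rho$ to a vector $\psi\in\mathcal H$ using a system $E_0$. From now on $T\subseteq\{0,\dots,r\}$, and $\mathcal H_T$ is the Hilbert space of $L_TE_T$. Angle brackets around a single operator denote its expectation in $\psi$.

Let $\mathcal K=\mathcal H\oplus\overline{\mathcal H}$, and associate to an operator $x$ the pair $\hat x=(x\psi,\overline{x^*\psi})$. This map is linear. Weighting the two summands by $s$ and $1-s$ extends $\langle\cdot,\cdot\rangle_s$ to $\mathcal K$. The norms with $0<s<1$ are equivalent. The Hermitian form
$$\omega(z,z')=\langle z,z'\rangle_1-\langle z,z'\rangle_0$$
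satisfies $\omega(\hat x,\hat y)=\langle[x^*,y]\rangle$.

Let $\mathcal V_T$ be the closure of $\{\hat x:x\in\mathcal L(\mathcal H_T)\}$. It contains $\hat R(v)$ when $v$ is supported on $L_T$. Disjoint sets give $\omega$-orthogonal spaces.

Define a bounded linear map $a:\mathcal K\to\mathbb C^{2n}$ by
$$\omega(\hat R(u),z)=u^*\Sigma\,a(z)\qquad(u\in\mathbb C^{2n}).$$
Then $a(\hat R(v))=v$, and $a(z)$ is supported on $L_T$ for $z\in\mathcal V_T$. Put
$$\mathcal W_T=\mathcal V_T\cap\ker a,\qquad v^*K_s^Tv=\min_{w\in\mathcal W_T}\|\hat R(v)-w\|_s^2.\tag{11}$$
The superscript $T$ is an index, while $\mathsf T$ denotes transposition. The minimizer $w_s^T(v)$ is linear in $v$. The conjugation $(\alpha,\bar\beta)\mapsto(\beta,\bar\alpha)$ preserves $\mathcal W_T$, so $K_{1-s}^T=\overline{K_s^T}$.

**Lemma 3.** For every $T$, one has $K^{T^c}=(K^T)^\vee$. In particular,
$$V_s^\vee\le K_s^T\le V_s.\tag{12}$$

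*Proof.* Write vectors as matrices in Schmidt bases for the cut $T|T^c$, and identify $\bar\beta$ with the matrix $\beta^*$. Pad with zeros so that rows and columns have the same index set. This is harmless, since operators on the padded spaces can be compressed back.

Then $\psi=\Lambda=\operatorname{diag}(\lambda_i)$, and operators on the two sides give the pairs $(x\Lambda,\Lambda x)$ and $(\Lambda y,y\Lambda)$. In the plane of $(i,j)$ entries, $\mathcal V_T$ is spanned by $(\lambda_j,\lambda_i)$, the space $\mathcal V_{T^c}$ is spanned by $(\lambda_i,\lambda_j)$, and $\omega=\operatorname{diag}(1,-1)$. Let $\mathcal K_0$ be the sum of the planes with $(\lambda_i,\lambda_j)\ne0$. It contains both spaces and every $\hat R(v)$. Within $\mathcal K_0$, the $\omega$-orthogonal complement of $\mathcal V_T$ is $\mathcal V_{T^c}$.

The map $D_s(z_1,z_2)=(sz_1,-(1-s)z_2)$ preserves $\mathcal K_0$ and satisfies
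$$\omega(z,D_se)=\langle z,e\rangle_s,\qquad \langle z,D_se\rangle_{1-s}=s(1-s)\,\omega(z,e).$$
Take $e=\hat R(v)-w_s^T(v)$. Then $\langle\hat R(u),e\rangle_s=u^*K_s^Tv$, so $v':=a(D_se)=\Sigma K_s^Tv$.

The vector $w'=\hat R(v')-D_se$ is $\omega$-orthogonal to every $\hat R(u)$. It is also $\omega$-orthogonal to $\mathcal W_T$, because $e$ is $s$-orthogonal to that space. It is therefore $\omega$-orthogonal to $\mathcal V_T$, and so $w'\in\mathcal W_{T^c}$.

For $z\in\mathcal W_{T^c}$ we have $\omega(z,e)=0$, and hence $\langle z,D_se\rangle_{1-s}=0$. Thus $w'$ is itself a minimizer:
$$D_s\bigl(\hat R(v)-w_s^T(v)\bigr)=\hat R(v')-w_{1-s}^{T^c}(v').\tag{13}$$
Pairing (13) with $\hat R(u)$ in $\langle\cdot,\cdot\rangle_{1-s}$ gives $s(1-s)\Sigma=K_{1-s}^{T^c}\Sigma K_s^T$. This proves invertibility and duality. Finally, $K_s^T\le V_s$ follows by taking $w=0$ in (11). The dual of this bound for $T^c$ is the lower bound in (12). ∎

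### B. Estimation in the rotated state

The minimizers in (11) need not come from bounded operators. We need approximations whose size is independent of $\psi$. Let $P_M$ project onto states with at most $M$ photons in $L_T$.

**Lemma 4.** For $0<s<1$ and $\delta>0$, there is an $M=M(V,s,\delta)$ such that, for every $\psi$, $T$, and $|v|\le1$, some $x\in\mathcal L(\mathcal H_T)$ satisfies
$$x=P_MxP_M,\qquad \|x\|\le M,\qquad \|\hat x-w_s^T(v)\|_s\le\delta.$$

*Proof.* Constants $C$ depend only on $V$ and $s$. Let $\tau$ be the marginal of $\psi$ on $\mathcal H_T$. For $k\in\mathcal L(\mathcal H_T)$ with $\|\hat k\|_s\le1$, put
$$d=\sup_{\|x\|\le1}|\langle\hat k,\hat x\rangle_s|=\|sk\tau+(1-s)\tau k\|_1\le1,$$
where $x\in\mathcal L(\mathcal H_T)$. In this proof, $\|\cdot\|_1$ and $\|\cdot\|_2$ are Schatten norms. We first show that
$$\|k\tau\|_1+\|\tau k\|_1+\|\tau^{1/2}k\tau^{1/2}\|_1\le C\sqrt d.\tag{14}$$

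The inequality $2\|A^{1/2}kB^{1/2}\|_1\le\|Ak+kB\|_1$ for positive $A,B$ [21] gives $\zeta:=\|\tau^{1/2}k\tau^{1/2}\|_1\le Cd$. Put $\tau'=k\tau k^*$, and let $p$ project onto the positive part of $\tau-\tau'$. The Powers–Størmer inequality $\|\tau^{1/2}-\tau'^{1/2}\|_2^2\le\|\tau-\tau'\|_1$ [22] gives
$$\operatorname{Tr}(I-p)\tau+\operatorname{Tr}p\tau'\le\operatorname{Tr}\tau^{1/2}\tau'^{1/2}\le\|\tau^{1/2}\tau'^{1/2}\|_1=\zeta.$$
Hölder's inequality now yields $\|pk\tau\|_1\le\sqrt\zeta$ and
$$s\|(I-p)k\tau\|_1\le d+\|(I-p)\tau^{1/2}\|_2\|\tau^{1/2}k\|_2\le d+C\sqrt\zeta.$$
Together with $(1-s)\|\tau k\|_1\le d+\|k\tau\|_1$, this proves (14).

Write $w=w_s^T(v)$. By (13),
$$\langle\hat k,w\rangle_s=\langle\hat k,\hat R(v)\rangle_s-\omega(\hat k,\hat R(v')),\qquad |v'|\le C.$$
The right side is a linear combination, with bounded coefficients, of the numbers $\langle k\psi,R_\mu\psi\rangle$ and $\langle R_\mu\psi,k^*\psi\rangle$. Each $R_\mu$ acts on one side of the cut. Replace it by a spectral truncation that changes $R_\mu\psi$ by at most $\delta$. The truncation level depends only on $V$ and $\delta$.

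For a bounded operator $b$ on either side, both $|\langle k\psi,b\psi\rangle|$ and $|\langle b\psi,k^*\psi\rangle|$ are at most $\|b\|$ times the left side of (14). Hence
$$|\langle\hat k,w\rangle_s|\le C\delta+C'\sqrt d,\qquad C'=C'(V,s,\delta).$$
By convex separation in $\mathcal V_T$, the distance from $w$ to $\{\hat x:\|x\|\le M_1\}$ is
$$\sup_{\|\hat k\|_s\le1}\bigl(\operatorname{Re}\langle\hat k,w\rangle_s-M_1d\bigr)\le C\delta+\frac{C'^2}{4M_1}.$$
Thus $\|\hat x-w\|_s\le C\delta$ for some $x$ with $\|x\|\le M_1(V,s,\delta)$.

It remains to cut off the photon number. Let $P_M$ act on both components of $\mathcal K$. Apply the result just proved to $T^c$ and $1-s$, and use (13). After increasing $M_1$, we find that $w$ is within $C\delta$ of
$$\hat R(v)-D_s^{-1}\bigl(\hat R(v')-\hat y\bigr),\qquad y\in\mathcal L(\mathcal H_{T^c}),\quad\|y\|\le M_1.$$
The operator $y$ commutes with $P_M$. The norms of $(I-P_M)\psi$ and $(I-P_M)R_\mu\psi$ are determined by $\gamma_V$ and tend to zero. Hence $\|(I-P_M)w\|_s\le C\delta$ for large $M$, uniformly in $\psi$. Also,
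$$\|\widehat{P_MxP_M}-P_M\hat x\|_s\le M_1\|(I-P_M)\psi\|.$$
So $P_MxP_M$ approximates $w$ within $C\delta$ for large $M$. Rescaling $\delta$ completes the proof. ∎

**Lemma 5.** For $0<s<1$ and $\delta>0$, there is an $N_0=N_0(V,s,\delta)$ such that
$$K_s(X_+\mid E_T^{(N)})\le K_s^T+\delta I$$
for all $N\ge N_0$, all $\psi$, and all $T$.

*Proof.* Put $\Psi=\psi^{\otimes N}$ and $q_+=N^{-1/2}\sum_kq^{(k)}$, where $q^{(k)}$ acts on the $k$-th copy. The quadratures of $X_+$ are $R(v)_+$. The rotation factors $\mathcal H_T^{\otimes N}$ into $L_{T,+}$ and $E_T^{(N)}$, where $L_{T,+}$ is the part $L_T$ of $X_+$.

Fix $|v|=1$, take $x$ from Lemma 4 with a small tolerance, and put $q=x-\langle x\rangle-R(a(\hat x))$. Since $a(w_s^T(v))=0$, the vector $a(\hat x)$ is small. Subtracting the mean can only reduce the estimation error. Thus
$$\|R(v)_+-q_+\|_s^2=\|R(v)-q\|_s^2\le v^*K_s^Tv+\delta/2.$$
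It suffices to approximate $q_+$ in $\|\cdot\|_s$ by a bounded operator on $E_T^{(N)}$. By taking real and imaginary parts, we may assume $x=x^*$. Then $a(\hat x)$ is real and supported on $L_T$, and $\langle[R(\xi),q]\rangle=0$ for every real $\xi$. All estimates below are uniform in $\psi$ and in $x=P_MxP_M$ with $\|x\|\le M$.

Let each of $q_1,\dots,q_l$, with $l\le3$, be a multiple of $x-\langle x\rangle$ or a linear combination of quadratures of $L_T$, with bounded real coefficients. The cutoff and the Gaussian fourth moments bound every $\|q_iq_j\psi\|$. Expanding one factor at a time gives
$$e^{i\epsilon q_1}\cdots e^{i\epsilon q_l}\psi=\psi+i\epsilon\sum_jq_j\psi+O(\epsilon^2).\tag{15}$$
The same expansion holds for the operators $q_{j,+}$ on $\Psi$, uniformly in $N$. Indeed, separating equal and unequal copies gives
$$\|q_{i,+}q_{j,+}\Psi\|\le\|q_iq_j\psi\|+\sqrt2\,\|q_i\psi\|\|q_j\psi\|.$$

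Fix $0<t\le1$ and a real $\xi$ supported on $L_T$. Put
$$u=e^{-itR(a(\hat x))/\sqrt N}e^{it(x-\langle x\rangle)/\sqrt N},\qquad h=e^{iR(\xi)/\sqrt N},\qquad U=u^{\otimes N}.$$
By (15), $\|[h,u]\psi\|=O(N^{-1})$ and
$$\begin{aligned}\langle[h,u]\rangle&=\langle(h^*-I)\psi,(u-I)\psi\rangle-\langle(u^*-I)\psi,(h-I)\psi\rangle\\&=-\frac tN\langle[R(\xi),q]\rangle+O(N^{-3/2})=O(N^{-3/2}).\end{aligned}$$
Therefore $\langle uh\psi,hu\psi\rangle=1+O(N^{-3/2})$. Taking $N$-th powers gives
$$\bigl\|[e^{iR(\xi)_+},U]\Psi\bigr\|\longrightarrow0,\tag{16}$$
uniformly for bounded $\xi$.

By Weyl inversion, each Fock matrix unit $|k\rangle\langle k'|$ on $L_{T,+}$ is an integral of the operators $e^{iR(\xi)_+}$ against an integrable function. The norm in (16) is at most $2$. Hence (16) also holds for these matrix units.

Let $U_0=\langle0|U|0\rangle$, a contraction on $E_T^{(N)}$. For each Fock vector $|k\rangle$,
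$$\langle k|(U_0-U)\Psi=\langle0|\,\bigl[U,|0\rangle\langle k|\bigr]\Psi\longrightarrow0.$$
For a finite Fock projection $\Pi$ on $L_{T,+}$,
$$\|(I-\Pi)(U_0-U)\Psi\|\le2\|(I-\Pi)\Psi\|+\|[\Pi,U]\Psi\|.$$
The state of $L_{T,+}$ is a fixed marginal of $\gamma_V$, so the first term is uniformly small for large $\Pi$. It follows that $(U_0-U)\Psi\to0$ uniformly. The same argument gives $(U_0^*-U^*)\Psi\to0$.

Finally, put $b=(U_0-I)/(it)$. By (15) on $\Psi$, both $b\Psi$ and $b^*\Psi$ are within $O(t)+o(1)/t$ of $q_+\Psi$. Choose $t$ small and then $N$ large. ∎

### C. Realization by Gaussian systems

The space $\mathcal W_T$ is generally larger than the sum of the spaces $\mathcal W_{\{j\}}$ with $j\in T$. Replacing each auxiliary system separately would therefore lose information. We instead distribute each estimator among its parties, and let a party in the overlap carry the commutator of two estimators.

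**Lemma 6.** For every $\psi$ and $m$, there is a Gaussian extension of $\gamma_V$ to $XG_0\cdots G_r$, with at most $2^{r+2}nm$ modes in each $G_j$, such that $K_s(X\mid G_T)\le\theta_sK_s^T$ for all $s$ and $T$. Here $\theta_s\ge1$ and $\int\log\theta_s\,ds\le5/(2m)$.

*Proof.* Put $s_l=\sin^2(\pi l/4m)$ for $l=1,\dots,m$. For each nonempty $T$, each $l$, and each of the $2n$ coordinate vectors $v$, take the real and imaginary parts of $w_{s_l}^T(v)$. List these as $(\xi_\alpha,\bar\xi_\alpha)\in\mathcal W_{T_\alpha}$. Then $\langle R_\mu\psi,\xi_\alpha\rangle$ is real. Also $\langle\xi_\alpha,\xi_\beta\rangle$ is real when $T_\alpha\cap T_\beta=\emptyset$.

Give $G_j$ one mode $(q_{j\alpha},p_{j\alpha})$ for each $\alpha$ with $j\in T_\alpha$. There are $2^r\cdot m\cdot4n$ such indices. Put $j(\alpha,\beta)=\min(T_\alpha\cap T_\beta)$ and
$$Q_\alpha=\sum_{j\in T_\alpha}q_{j\alpha}-\sum_{\beta:\,T_\alpha\cap T_\beta\ne\emptyset}\operatorname{Im}\langle\xi_\alpha,\xi_\beta\rangle\,p_{j(\alpha,\beta),\beta}.$$
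The operator $Q_\alpha$ acts on $G_{T_\alpha}$. These operators are linearly independent and satisfy $[Q_\alpha,Q_\beta]=2i\operatorname{Im}\langle\xi_\alpha,\xi_\beta\rangle$. Complete them by operators $Q'_\beta$ to a basis of the quadratures of $G_0\cdots G_r$.

We specify the ordered second moments of $(R,Q,Q')$ as a sum of two matrices. The first is the Gram matrix of $(R_\mu\psi,\xi_\alpha)$, placed on the coordinates $(R,Q)$. The second, placed on $(Q,Q')$, is
$$\begin{pmatrix}\kappa I&\frac12[Q,Q']\\ \frac12[Q',Q]&\kappa'I+\frac12[Q',Q']\end{pmatrix},$$
where brackets denote matrices of commutators. For any $\kappa>0$, this matrix is positive semidefinite when $\kappa'$ is large. The sum is then positive semidefinite and has the required commutators. It therefore defines a centered Gaussian state, whose marginal on $X$ is $\gamma_V$.

Replacing $(\xi_\alpha,\bar\xi_\alpha)$ by $Q_\alpha$ in $w_{s_l}^T(v)$ gives an estimator on $G_T$ with squared error $v^*K_{s_l}^Tv+2\kappa|v|^2$. Hence $K_{s_l}(X\mid G_T)\le e^\epsilon K_{s_l}^T$, with $\epsilon>0$ as small as we wish.

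To pass to other values of $s$, note that
$$\min\Bigl\{\frac s{s'},\frac{1-s}{1-s'}\Bigr\}\|z\|_{s'}^2\le\|z\|_s^2\le\max\Bigl\{\frac s{s'},\frac{1-s}{1-s'}\Bigr\}\|z\|_{s'}^2.\tag{17}$$
The ratio of the two constants is $e^{|y(s)-y(s')|}$, where $y(s)=\log(s/(1-s))$.

For $s=\sin^2\varphi\le1/2$, round $\varphi$ up to the next multiple $\varphi'$ of $\pi/4m$. Applying (17) to both covariance families, we may take
$$\log\theta_s=\epsilon+y(\sin^2\varphi')-y(s)\le\epsilon+\frac{4(\varphi'-\varphi)}{\sin2\varphi}.$$
By conjugation, we may take $\theta_{1-s}=\theta_s$. Since $ds=\sin2\varphi\,d\varphi$, we obtain $\int\log\theta_s\,ds\le\epsilon+\pi^2/(4m)$. This is at most $5/(2m)$ for small $\epsilon$. ∎

*Proof of Theorem 1.* Let $\theta_s^{(N)}\ge1$ be the least number such that $K_s(X_+\mid E_T^{(N)})\le\theta_s^{(N)}K_s^T$ for all $T$. The left side is at most $V_s$, so (12) gives $\theta_s^{(N)}\le C(V)/[s(1-s)]$.

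By Lemma 5 and (12), $\theta_s^{(N)}\to1$ for each $s$, even if $\psi$ varies with $N$. Dominated convergence shows that $\int\log\theta_s^{(N)}ds\to0$ along every such sequence. We can therefore fix $N$ so that this integral is at most $1/(2m)$ for all $\psi$.

By Lemma 3, the families for $T$ and $T^c$ are dual. Lemma 2 places the first entropy in (10) within $n/(2m)$ of $H_\Phi(K^T)$. For the state of Lemma 6, it places the second within $5n/(2m)$ of the same number. Discarding $G_0$ completes the proof. ∎

### D. Gaussian optimality

**Theorem 2 (Optimality of Gaussian auxiliary systems).** Let $f$ be a decoupled formula, and let $\ell$ be the total number of modes of $L_0\cdots L_r$ in Definition 1. Let $f_m(V)$ be the infimum of $f$ over Gaussian extensions of $\gamma_V$ with at most $2^{r+2}\ell m$ modes in each auxiliary system. Then
$$f_*(\gamma_V)\le f_m(V)\le f_*(\gamma_V)+\frac{3\ell}m\sum_i|c_i|.\tag{18}$$
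Moreover, every state on $X\mathbf E$ with covariance $V$ on $X$ satisfies $f(X\mid\mathbf E)\ge f_*(\gamma_V)$. Consequently, the infimum of $f$ over all such states equals its infimum over jointly Gaussian ones.

*Proof.* The first inequality in (18) is immediate. For the second, apply Theorem 1 to $L_0\cdots L_r$, in the image of $\gamma_V$ under the Gaussian isometry. This isometry commutes with rotations and is undone by a Gaussian channel. Thus each $\Phi_i$ may be regarded as a Gaussian channel on $L_0\cdots L_r$, and a Gaussian extension there gives one of $\gamma_V$. Fix the resulting $N$.

Choose an extension of $\gamma_V$ with $f\le f_*(\gamma_V)+\delta$, and rotate $N$ copies. Each rotated input has the state $\gamma_V$. By (4),
$$N\bigl(f_*(\gamma_V)+\delta\bigr)\ge f(X_+\mid\mathbf E^{(N)})+(N-1)f_*(\gamma_V).$$
Theorem 1 now gives
$$f_m(V)\le f_*(\gamma_V)+N\delta+\frac{3\ell}m\sum_i|c_i|.$$
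Since $N$ does not depend on the extension, we may let $\delta\to0$.

For the second assertion we follow [9]. The function $f_*$ is continuous on states of bounded energy. Indeed, Uhlmann's theorem turns an extension of one state into a nearby extension of a nearby state, and the continuity bound for $f$ is independent of $\mathbf E$.

Center the given state and rotate $N=2^p$ copies by the normalized Sylvester–Hadamard matrix. If $\chi$ is the characteristic function of $\rho_X$, each rotated input has characteristic function $\chi(\xi/\sqrt N)^N$ or $|\chi(\xi/\sqrt N)|^N$. These states have covariance $V$ and converge to $\gamma_V$ in trace norm by the quantum central limit theorem [9], [23]. By (4),
$$f(X\mid\mathbf E)\ge\frac1N\sum_kf_*(\rho_{X_k})\longrightarrow f_*(\gamma_V).\qquad∎$$

*Remark 1.* If the $c_i$ are rational and $V$ and the symplectic matrices have algebraic entries, then $f_*(\gamma_V)$ can be computed to any prescribed accuracy. By (18), it suffices to approximate $f_m(V)$. By (17), each integrand $\log\det K_s^{\rm lin}$ is $2n_{Y_i}$-Lipschitz in $y(s)$. Riemann sums on a rational grid therefore approximate $f$ with a computable error that is uniform over Gaussian states. Up to a constant, such a sum is the logarithm of a semialgebraic function of the joint covariance matrix. Its infimum is computable by real quantifier elimination.

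## IV. Applications to formulas with quantum auxiliary systems

### A. Uniformly additive formulas

Let $X\to BC$ be a dilation of a channel. Let $h$ be a linear combination of the quantities $S(U\mid E_T)$ with $U\in\{B,C,BC\}$. Following Cross, Li, and Smith [8], call $h$ *uniformly additive* if
$$h(X_1X_2\mid\mathbf E)\le h(X_1\mid\mathbf E')+h(X_2\mid\mathbf E'')$$
for every pair of finite-dimensional channels and every state, with a fixed standard decoupling. This means that $\mathbf E'$ is formed by adjoining each of $B_2,C_2$ to a prescribed $E_j$ or discarding it. The tuple $\mathbf E''$ is formed similarly from $B_1,C_1$.

The restriction to conditional entropies loses nothing. By [8, Lemma C.1], every linear entropy formula with this property whose optimum is finite for some channel has this form.

**Proposition 1.** Let $h$ be uniformly additive and let $X\to BC$ be a Gaussian isometry. Under any constraint on the input covariance, the supremum of $h$ over finite-energy inputs and arbitrary auxiliary systems equals its supremum over jointly Gaussian states. The same holds when the input marginal is a fixed Gaussian state.

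*Proof.* The defining inequality holds for all finite-dimensional states on $B_1C_1B_2C_2\mathbf E$. To extend it, apply to each system a channel that projects onto a growing finite-dimensional subspace and resets to a fixed vector on failure. On the bosonic systems, use photon cutoffs and the vacuum. The bosonic entropies converge because the energy stays bounded. The mutual informations converge by lower semicontinuity and data processing.

Now take the second channel to be $N-1$ copies of the first. This gives (3) for $f=-h$, and Theorem 2 applies. ∎

The next family also allows two outputs that cannot be produced together.

**Proposition 2.** Let $X\to Y$ and $X\to Z$ be Gaussian channels. If $a_0,b_0\ge0$ and $a_j+b_j\ge0$ for $j\ge1$, then Theorem 2 applies to
$$f=\sum_{j=1}^r\bigl[a_jS(Y\mid E_1\cdots E_j)+b_jS(Z\mid E_1\cdots E_j)\bigr]-a_0S(Y)-b_0S(Z).$$

*Proof.* Let the subscript $2$ stand for the block $2,\dots,N$. For $U=Y$ and for $U=Z$, the chain rule gives
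$$S(U_1U_2\mid E)=S(U_1\mid EY_2)+S(U_2\mid EZ_1)+I(Z_1;Y_2\mid E).\tag{19}$$
Take $L_1=Y$ and $L_1'=Z$, with $L_0$ the environment of the first channel. Strong subadditivity handles the conditional terms in (3), and subadditivity handles the other two. ∎

The case $\lambda S(Z\mid E)-S(Y\mid E)$ with $\lambda\ge1$ is the quantum form of the Liu–Viswanath problem [24]. The case $r=2$ includes the quantum form of the functional used in [1] for a common message.

By (19), both propositions cover the completely coherent information $S(B\mid E)-S(C\mid E)$ of [8]. They also cover
$$\tfrac12\bigl[I(E_2;B\mid E_1)-I(E_2;C\mid E_1)\bigr].$$
Its supremum over inputs is the formula for the quantum capacity with symmetric side channels [25]. Its supremum over extensions of a fixed state on $BC$ is the formula for the quantum one-time pad [26].

### B. A counterexample

Rotation invariance and a Gaussian marginal do not suffice without (3). Let $X=AB$ consist of two independent thermal modes, each with mean photon number one. Consider
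$$f=9I(A;E)+9I(B;E)-I(AB;E),$$
which has the form (2).

**Proposition 3.** Some extension has $f=-\log2$, while every Gaussian extension has $f\ge-18e^{-8}>-0.01$.

*Proof.* Each mode is empty with probability $1/2$. Let $E$ record whether exactly one of them is empty. Then $I(A;E)=I(B;E)=0$ and $I(AB;E)=\log2$.

For a Gaussian extension, put $J_s=I-V_s^{-1/2}K_s^{\rm lin}V_s^{-1/2}$. Apply (12) with $L_0=X$ and $T=\{1\}$. It gives $K_s^{\rm lin}\ge K_s(X\mid E)\ge V_s^\vee=\kappa_sV_s$, where
$$\tfrac29\min\{s,1-s\}\le\kappa_s=\frac{s(1-s)}{(1+s)(2-s)}\le\tfrac19.$$
The four eigenvalues of $J_s$ thus lie in $[0,1-\kappa_s]$. Since $V_s$ is block diagonal, (1) and $-\log(1-x)\ge x$ give
$$I(A;E)+I(B;E)\ge\frac12\int\operatorname{tr}J_s\,ds,\qquad I(AB;E)=-\frac12\int\operatorname{tr}\log(I-J_s)\,ds.$$
The concave function $9x+\log(1-x)$ is smallest at an endpoint of the interval. With $s_0=\frac92e^{-8}$, we obtain
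$$f\ge2\int\min\{0,8+\log\kappa_s\}\,ds\ge4\int_0^{s_0}\log(s/s_0)\,ds=-18e^{-8}.\qquad∎$$

### C. Overlapping auxiliary systems

**Proposition 4.** Let $X=A_1\cdots A_r$ have covariance $V$. For every state on $XE_1\cdots E_r$ with this covariance, the vector $(S(A_T\mid E_T))_{T\ne\emptyset}$ lies in the closed convex hull of the corresponding vectors of Gaussian extensions of $\gamma_V$.

*Proof.* For arbitrary real $c_T$, put $f=\sum_Tc_TS(A_T\mid E_T)$. With $L_0=X$ and $L_j'=A_j$, the chain rule gives (3) with equality. By Theorem 2, no linear functional separates the given vector from the closed convex hull. ∎

In particular, take
$$f=\tfrac12\bigl[S(A_1\mid E_1)+S(A_2\mid E_2)-S(A_1A_2\mid E_1E_2)\bigr].$$
Its infimum is the conditional entanglement of mutual information [27]. For a Gaussian state, this infimum may therefore be restricted to Gaussian extensions.

### D. The pure-loss channel with a quantum memory

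Every formula
$$\sum_ic_iS(Y_i\mid E)-\lambda S(X\mid E),\qquad c_i\ge0,\quad\lambda\in\mathbb R,\tag{20}$$
is decoupled with $L_0=X$ and $L_1'=X$, by the chain rule and data processing. This family contains squashed entanglement [28] and the tradeoff for source compression with a quantum helper [29]. We solve the latter optimization for pure loss.

Fix $\bar n>0$, and extend $g$ by $g(x)=g(-1-x)$ for $x\le-1$. For $u\ge0$ or $u\le-1-\bar n$, put
$$h_u(x)=g(u+x)-g(u)=\int\log\Bigl(1+\frac x{u+s}\Bigr)ds\qquad(0\le x\le\bar n),$$
and put $h_\infty=0$. As $u$ varies, $h_u(\bar n)$ takes each value in $[-g(\bar n),g(\bar n)]$ exactly once.

**Proposition 5.** Let $X$ have $n$ modes and total mean photon number at most $n\bar n$. Let $Y$ be obtained by pure loss of transmissivity $0<\eta<1$ on each mode. For every quantum system $E$,
$$S(X\mid E)=n\,h_u(\bar n)\quad\Longrightarrow\quad S(Y\mid E)\ge n\,h_u(\eta\bar n).$$
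For every $u$, a Gaussian state attains equality.

*Proof.* We first reduce to one mode. Select a mode $X_k$ uniformly at random, and apply a uniformly random number of quarter turns in phase space. Adjoin both choices and $X_1\cdots X_{k-1}$ to $E$. The new conditional input entropy is $S(X\mid E)/n$, and the new conditional output entropy is at most $S(Y\mid E)/n$. We may thus assume $n=1$ and $V=(\bar n'+\frac12)I$ with $\bar n'\le\bar n$.

Fix $\lambda\in\mathbb R$ and put $f=S(Y\mid E)-\lambda S(X\mid E)$. By Theorem 2, it suffices to bound $f$ on Gaussian extensions of $\gamma_V$. Take one that is optimal up to $\delta$, and rotate it together with a copy whose input has undergone a quarter turn. By (4), the normalized sum with both memories is optimal up to $2\delta$. Its Schur complement is $\frac12(K_s^{\rm lin}+\Sigma K_s^{\rm lin}\Sigma)$. Hence we may assume that $K_s^{\rm lin}$ commutes with $\Sigma$.

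Its eigenvalues are then $k(s)$ and $k(1-s)$, where $k(s)=\min_b\|a^\dagger-b\|_s^2$. Here $a^\dagger$ is the creation operator of $X$, and $b$ is linear in the quadratures of $E$. Put $z(s)=\log(k(s)/s)$ and $\phi(z)=\log(1-\eta+\eta e^z)$. Pure loss replaces $k(s)$ by $\eta k(s)+(1-\eta)s$, so
$$S(X\mid E)=\int z\,ds,\qquad S(Y\mid E)=\int\phi(z)\,ds.$$

Let $e=a^\dagger-b$ be the optimal error at $s$. Differentiating the minimum gives $k-sk'=\|e\|_0^2$. Orthogonality and the commutation relation give $k=\langle a^\dagger,e\rangle_s=s+\langle a^\dagger,e\rangle_0$. Since $\|a^\dagger\|_0^2\le\bar n$, Cauchy–Schwarz gives $(k-s)^2\le\bar n(k-sk')$. Equivalently,
$$z'\le-\frac2{\bar n}(\cosh z-1).\tag{21}$$
The function $z_u(s)=\log(1+\bar n/(u+s))$ satisfies (21) with equality.

Suppose $z$ satisfies (21) and $\int z=\int z_u$. The difference $d=z-z_u$ satisfies $d'\le c(s)d$ for a continuous function $c$ on $(0,1)$. Thus there is an $s_0\in(0,1)$ with $d\ge0$ before $s_0$ and $d\le0$ after it. Since $\phi$ is convex and $z_u$ is nonincreasing,
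$$\int[\phi(z)-\phi(z_u)]\,ds\ge\int\phi'(z_u)\,d\,ds\ge\phi'(z_u(s_0))\int d\,ds=0.$$

Define $\beta$ on $[-g(\bar n),g(\bar n)]$ by $\beta(h_u(\bar n))=h_u(\eta\bar n)$. We have shown that $\beta(t)$ is the minimum of $\int\phi(z)$ over integrable $C^1$ solutions of (21) with $\int z=t$. These solutions form a convex set, so the continuous function $\beta$ is convex. Theorem 2 now gives, for every state under consideration,
$$S(Y\mid E)-\lambda S(X\mid E)\ge\min_t[\beta(t)-\lambda t].$$
Optimizing over $\lambda$ yields $S(Y\mid E)\ge\beta(S(X\mid E))$.

For equality when $u\ge0$, split a thermal mode on a beam splitter so that $X$ has $\bar n$ photons and $E$ has $u$. When $u\le-1-\bar n$, start with $X$ in the vacuum and $E$ thermal with $-1-\bar n-u$ photons, and apply two-mode squeezing until $X$ has $\bar n$ photons. In both cases,
$$k(s)=\bar n+s-\frac{u\bar n}{u+s}=se^{z_u(s)}.$$
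For $u=\infty$, use the vacuum. Tensor powers give equality for every $n$. ∎

*Remark 2.* Jensen's inequality gives $\beta(t)\ge\phi(t)$, strictly for $t\ne0$. The bound with $\phi$ is the conditional entropy power inequality [10] with a vacuum second input. Proposition 5 is its sharp form under a photon budget.

## V. Discussion

For a formula satisfying Definition 1, the inequality that proves additivity also proves Gaussian optimality. Uniform convergence over all extensions takes the place of an optimizer and of the analysis of equality. The same argument gives a bound on the number of auxiliary modes that is independent of the energy.

Theorem 2 identifies optimal values. It does not assert that finitely many modes attain the infimum, or that every optimizer is Gaussian. The description of exact optimizers is a natural use for the equality theorems of [5]–[7]. Our applications concern entropy formulas, and we have not extended their finite-dimensional coding theorems to bosonic systems.

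The auxiliary systems must be allowed to be quantum, because (3) adjoins quantum outputs to them. The theorem therefore makes no claim about optimizations restricted to classical auxiliary variables. Proposition 3 shows that some hypothesis is needed even with quantum ones. We do not know whether additivity of $f_*$, without a decoupling, is sufficient.
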